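# Existence of Equilibria in Incomplete Empirical Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When payoffs come from a simulator, an analyst can rarely afford to evaluate every strategy profile, and must look for equilibria in a payoff table with gaps. Vorobeychik [2007] calls a fully evaluated subgame a *clique*, and treats a pure profile as a *candidate* equilibrium for as long as no deviation in the data set refutes it. Later practice combines the two ideas: one solves each maximal clique and tests the resulting mixed profiles against the remaining data [Wellman et al., 2025, Section 5.2].

If the data set is a single clique, the theorem of Nash [1951] guarantees that some profile survives. Table 1 shows that one missing entry can destroy this guarantee.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $r_1$ | 3, 2 | 1, 1 | 1, 3 |
| $r_2$ | 1, 1 | 2, 3 | 2, 2 |
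| $r_3$ | 2, 2 | 3, 1 | ? |

Table 1: A data set without a candidate equilibrium.

Both maximal cliques are solvable by iterated strict dominance. Without $c_3$ the solution is $(r_1,c_1)$, which $c_3$ refutes. Without $r_3$ it is $(r_2,c_2)$, which $r_3$ refutes. Thus, whatever the missing payoffs are, every equilibrium of the full game plays the missing profile with positive probability.

Search procedures respond to such failures by simulating more. A prior question appears not to have been asked: *for which sets of evaluated profiles does Nash's theorem remain true?* The answer depends only on which profiles are chosen, so it is available before any simulation is run.

I answer this question for any number of players and strategies. Join two evaluated profiles when they differ in one player's strategy, and suppose that the resulting graph is connected. If every chordless cycle of length at least four lies in a fully evaluated subgame, then every payoff table without ties has a candidate. If even one such cycle does not, an open set of tables has none. I also find the exact conditions when ties are allowed and when the game is symmetric. The cycle condition can be checked in polynomial time, and under it one subgame is all that needs to be solved. Without it, deciding whether a candidate exists is NP-complete, even with a single missing entry.

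Earlier work on incomplete games concerns how to search [Jordan et al., 2008, Wellman et al., 2025], or the hardness of deciding whether a given action is played in equilibrium in some or all completions [Brill et al., 2016]. The closest existence theorems are for games with a shared constraint, since a candidate is an equilibrium under the constraint that play stays in the data set with probability one. Those theorems require that feasible responses always exist [Debreu, 1952], that the feasible set be convex [Rosen, 1965], or that each player be able to make the constraint slack [Jordan and Kamgarpour, 2025]. All three requirements fail here in general. In form, the answer resembles the characterization of positive definite completable patterns by chordality [Grone et al., 1984].

## 2 Preliminaries

### 2.1 Notation

There are $m$ players with finite strategy sets $A_i$, and $A=A_1\times\cdots\times A_m$. A *box* is a product $B=B_1\times\cdots\times B_m$ of nonempty sets $B_i\subseteq A_i$. The *span* of a set of profiles is the smallest box that contains it. Players randomize independently, so the support of a mixed profile is a box.

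A *pattern* is a nonempty set $D\subseteq A$ of evaluated profiles, and a *table* on $D$ is a family of payoff functions $u_i:D\to\mathbb R$. A *clique* of $D$ is a box contained in $D$. I never use this word in its graph-theoretic sense.

### 2.2 Candidate Equilibria

**Definition 1.** *Let $s$ be a mixed profile whose support $B$ is a clique. A strategy $b\in A_i$ is* testable *at $s$ if $\{b\}\times B_{-i}\subseteq D$. The profile $s$ is a* candidate *if $u_i(b,s_{-i})\le u_i(s)$ for every player $i$ and every testable $b\in A_i$.*

A profile supported in $D$ is a candidate exactly when it is a Nash equilibrium of every clique containing its support. Equivalently, it is a Nash equilibrium of some completion of the table, since the missing payoffs can be set very low. This last form is the one used by Wellman et al. [2025]. No bounds on the missing payoffs are assumed.

I use two facts without comment. At a candidate, all supported strategies of a player earn the same payoff. A candidate of $D$ that is supported in $E\subseteq D$ is a candidate of $E$.

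### 2.3 The Deviation Graph

Two profiles are *neighbors*, joined by an *$i$-edge*, if they differ only in the strategy of player $i$. A deviation along this edge *helps* if it strictly raises $u_i$ and *hurts* if it strictly lowers $u_i$. A table is *tie-free* if every deviation does one or the other. A *line* of player $i$ is a set $A_i\times\{x_{-i}\}$. Profiles are pairwise neighbors if and only if they lie on one line.

Paths and components refer to this graph. Since cliques are connected, the candidates of a pattern are those of its components, and it suffices to study connected patterns.

**Definition 2.** *A* hole *is an induced (chordless) cycle of length at least four. A pattern is* saturated *if it contains the span of each of its holes.*

In Table 1, the profiles $r_1c_1,\ r_1c_3,\ r_2c_3,\ r_2c_2,\ r_3c_2,\ r_3c_1$ form a hole whose span includes the missing entry.

## 3 Patterns That Guarantee a Candidate

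**Theorem 1.** *Let $D$ be a connected pattern.*

*(a) If $D$ is saturated, then for every tie-free table there is a clique all of whose Nash equilibria are candidates. In particular, a candidate exists.*

*(b) If $D$ is not saturated, then there is a nonempty open set of tables without a candidate.*

The theorem has two immediate consequences for simulation.

**Corollary 2.** *Fix any true payoffs, and suppose that they are observed on a pattern $D$ with additive noise whose joint density is everywhere positive. A candidate exists with probability one if and only if some component of $D$ is saturated.*

*Proof.* Ties have probability zero, and nonempty open sets have positive probability. □

**Corollary 3.** *Every connected pattern has a unique smallest connected superset on which all tie-free tables have a candidate. It is obtained by repeatedly adding spans of holes.*

*Proof.* A hole remains a hole in every superset, so each addition is forced. Additions preserve connectivity, and the process ends in a saturated pattern. □

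I now develop the proof of Theorem 1. Proofs not given in the text are in the Appendix.

### 3.1 The Structure of Saturated Patterns

The first step adapts the separator argument of Dirac [1961] for chordal graphs and the related decomposition of Tarjan [1985].

Let $D$ be connected, let $\ell$ be a line that meets $D$, and put $L=D\cap\ell$. Let $Y_1,\dots,Y_r$ be the components of $D\setminus L$, and let $K_j$ be the set of profiles in $L$ with a neighbor in $Y_j$. The connected patterns $D_j=Y_j\cup K_j$ are the *pieces* along $\ell$. The line *splits* $D$ if no piece equals $D$.

**Lemma 4.** *(a) Every hole of $D$, and every clique not contained in $L$, lies in exactly one piece. (b) $D$ is saturated if and only if all pieces are. (c) A candidate of $D_j$ whose support meets $Y_j$ is a candidate of $D$.*

A *layer* of player $i$ is a component $S$ of $\{x\in D:x_i=a\}$, for some $a\in A_i$. Write $N[S]$ for $S$ together with its neighbors in $D$. Every edge leaving $S$ is an $i$-edge, so each $x\in N[S]\setminus S$ has exactly one neighbor in $S$, namely $(a,x_{-i})$. Moreover, if a clique $B$ meets $S$, then $\{a\}\times B_{-i}\subseteq S$.

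**Definition 3.** *A* detour *around a layer $S$ is an induced path in $D$ whose ends lie in $N[S]$ and whose interior is nonempty and disjoint from $N[S]$.*

**Lemma 5.** *(a) A saturated pattern has no detour. (b) A connected pattern with no detour is a box or is split by a line.*

*Proof of Theorem 1(a).* Use induction on $|D|$. If $D$ is a box, take $D$ itself. Otherwise a line of some player $i$ splits $D$, by Lemma 5. Let $v$ maximize $u_i$ on $L$. If $v$ is a candidate, take the clique $\{v\}$.

If it is not, a helpful deviation leads from $v$ into some $Y_j$, so $v\in K_j$. As there are no ties, a candidate of $D_j$ supported in $K_j$ would have to be $v$, which is refuted within $D_j$. Hence every candidate of $D_j$ is a candidate of $D$, by Lemma 4(c). Apply the induction hypothesis to the smaller saturated pattern $D_j$. □

### 3.2 Constructing Tables Without Candidates

For the converse, it is easy to make the players chase one another around a hole. The difficulty is that the hole may be surrounded by many overlapping cliques. Each has an equilibrium, and all these equilibria must be refuted at once. The next three lemmas provide the necessary control.

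**Definition 4.** *A table $u$* confines *$D$ to $E\subseteq D$ if, for all tables in some neighborhood of $u$, every candidate is supported in $E$. A nonempty set $E$ is* absorbing *in $D$ if every table on $E$ extends to a table that confines $D$ to $E$ and in which every deviation from $E$ to $D\setminus E$ hurts.*

Both notions are transitive. Theorem 1(b) asks for a table that confines $D$ to the empty set, and it is enough to construct one on an absorbing subset.

**Lemma 6.** *In a connected pattern $D$, the following sets are absorbing:*

*(a) any nonempty $E$ such that all edges between $E$ and $D\setminus E$ belong to one player;*

*(b) any nonempty connected set $D\cap B$ with $B$ a box, and in particular any clique;*

*(c) any piece along a line.*

The next lemma makes a strategy so attractive that only one profile can resist it. Adding a strategy to destroy unwanted equilibria is a familiar device in hardness proofs [Gilboa and Zemel, 1989, Conitzer and Sandholm, 2008]. Building a table layer by layer and reversing one edge also recalls the constructions of Schurr and Szabó [2004] for orientations of cubes.

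**Lemma 7.** *Let $Z$ and $S$ be disjoint patterns with $x_i=a$ for all $x\in S$, and write $x'=(a,x_{-i})$. Let $v\in Z$ with $v'\in S$. Suppose that in a table on $Z\cup S$,*

1. *every deviation from $v$ to a profile $x\in Z$ with $x'\in S$ hurts, and*
2. *every deviation from $v'$ within $S$ hurts.*

*Then $u_i$ can be redefined on $S$ so that:*

*(a) $u_i(v')<u_i(v)$, while $u_i(y)>\max_Z u_i$ for all other $y\in S$;*

*(b) for all nearby tables, any candidate of $Z\cup S$ whose support $B$ satisfies $B\not\subseteq S$ and $\{a\}\times B_{-i}\subseteq S$ equals $v$.*

**Lemma 8.** *Let $v,z,\dots,w$ be an induced path in a connected saturated pattern $Z$, possibly with $z=w$. There is a table that confines $Z$ to $\{w\}$, in which the deviation from $v$ to $z$ helps and all other deviations from $v$ hurt.*

*Proof of Theorem 1(b).* Use induction on $|D|$. If a line splits $D$, some piece is unsaturated by Lemma 4(b), and the induction hypothesis and Lemma 6(c) finish the proof. Otherwise, since $D$ is not a box, Lemma 5(b) gives a detour $v,z,\dots,w$ around a layer $S$. Let $i$ and $a$ be the player and strategy of $S$, and write $x'=(a,x_{-i})$. The detour avoids $S$, and $v',w'\in S$, while $z'\notin S$.

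Let $Z$ be the component of $D\setminus S$ that contains the detour. Both $Z$ and $Z\cup S$ are absorbing by Lemma 6(a). If $Z$ is unsaturated, we are done by induction.

If $Z$ is saturated, give it the table of Lemma 8. By Lemma 6(b), give $S$ a table that confines it to $\{v'\}$ and makes all deviations from $v'$ within $S$ hurt. Since $z'\notin S$, Lemma 7 applies at $v$. Redefining $u_i$ on $S$ does not affect the candidates of $S$, where player $i$ has only one strategy.

Consider a candidate of $Z\cup S$ for a nearby table. If it is supported in $S$, it is $v'$, which the deviation to $v$ refutes. Otherwise it is either supported in $Z$, and so equals $w$, or its support meets both $Z$ and $S$. In both cases its support satisfies $\{a\}\times B_{-i}\subseteq S$, so it equals $v$ by Lemma 7(b). But the deviation to $z$ refutes $v$. Thus the absorbing set $Z\cup S$ is confined to the empty set. □

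## 4 Tables with Ties

Noiseless simulators often produce ties. These cannot be handled by taking limits, because a support may shrink in the limit and make new deviations testable. Indeed, the answer changes. Call a box a *square* if two players have two strategies in it and all others have one.

**Theorem 9.** *Every table on a connected pattern $D$ has a candidate if and only if $D$ is saturated and any two squares in $D$ that share an edge lie in a common clique.*

With two players the extra condition is automatic, and saturation takes a simple form. View $D$ as the edge set of a bipartite graph $G$ on the rows and columns. Recall that a *block* of a graph is a maximal connected subgraph with no cut vertex of its own.

**Corollary 10.** *For a connected two-player pattern, every table has a candidate if every block of $G$ is complete bipartite. Otherwise a nonempty open set of tables has none.*

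*Proof.* The holes of $D$ are the edge sets of the cycles of $G$. Every cycle lies in a block, and in a block with more than one edge any two vertices lie on a common cycle. Hence saturation means that all blocks are complete bipartite. With two players, the union of two squares that share an edge is a box. Apply Theorems 9 and 1(b). □

## 5 Symmetric Games

Many empirical games are symmetric, and their analysis is usually restricted to symmetric profiles. Let $m\ge2$, let all players have the same strategies, and let $D$ be invariant under permutations of the players. A symmetric table specifies a payoff $u(b;\mu)$ for playing $b$ against the multiset $\mu$ of opposing strategies, whenever that profile is in $D$. A *symmetric candidate* is a candidate in which all players use the same mixture.

Call a set $T$ of strategies *complete* if $T^m\subseteq D$. Let $H$ be the graph whose vertices are the complete singletons and whose edges are the complete pairs.

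**Theorem 11.** *Suppose that some component $X$ of $H$ has the following properties:*

1. *the vertex set of every block of $X$ is complete;*
2. *if $v\in X$ and $(b,v,\dots,v)\in D$, then $\{b,v\}$ is complete.*

*Then every symmetric table has a symmetric candidate. If there is no such component, a nonempty open set of symmetric tables has none.*

## 6 Computational Complexity

The guarantee is easy to verify for a pattern, although existence is hard to decide for a particular table. The input here is the list of evaluated profiles, with rational payoffs.

**Proposition 12.** *(a) Saturation can be decided, and the clique of Theorem 1(a) found, in polynomial time. (b) Deciding whether a two-player table has a candidate is NP-complete, even if exactly one profile is missing.*

## Appendix

## A Proofs

### A.1 Proof of Lemma 4

A hole meets $L$ in at most two profiles, and if there are two they are consecutive. The rest of the hole is connected and so lies in one $Y_j$. Its profiles in $L$ then lie in $K_j$.

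Now let $B\not\subseteq L$ be a clique, and write $\ell=A_i\times\{c_{-i}\}$. Then
$$B\setminus L=\bigcup_{k\ne i}\{x\in B:x_k\ne c_k\}.$$
The nonempty sets in this union are boxes and intersect pairwise. Hence $B\setminus L$ is connected and lies in one $Y_j$. Every profile of $B\cap L$ has a neighbor in $B\setminus L$, so $B\subseteq D_j$. Distinct pieces overlap only in $L$, which completes (a).

If $D$ is saturated, the span of a hole of $D_j$ is a clique that meets $Y_j$, and so lies in $D_j$. Conversely, every hole of $D$ lies in a piece. This gives (b). For (c), every clique containing the support meets $Y_j$, and so lies in $D_j$.

### A.2 Proof of Lemma 5

(a) Let $v,z,\dots,w$ be a detour around a layer $S$ with player $i$ and strategy $a$, and write $x'=(a,x_{-i})$. The ends are not in $S$, since they have neighbors outside $N[S]$. Their only neighbors in $S$ are $v'$ and $w'$, and these differ because $v$ and $w$ are not neighbors. A shortest path from $v'$ to $w'$ in $S$ therefore closes the detour into a hole.

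The span of this hole contains $z'$, which equals or neighbors $v'$. If $z'$ were in $D$, it would be in $S$, and then $z\in N[S]$. Hence $D$ is not saturated.

(b) Suppose that $N[S]=D$ for every layer. Then $(a,x_{-i})\in D$ whenever $x\in D$ and player $i$ uses $a$ somewhere in $D$, so $D$ is a box.

Otherwise take a layer $S$ and a component $Y$ of $D\setminus N[S]$. Put $K=N[Y]\setminus Y$, a nonempty subset of $N[S]\setminus S$. If two profiles of $K$ were not neighbors, a shortest path between them with interior in $Y$ would be a detour. Hence $K$ lies on a line. If some piece along this line equaled $D$, then $D\setminus K$ would be connected. But $K$ separates $Y$ from $S$, so the line splits $D$.

### A.3 Proof of Lemma 6

I begin with a claim that is used again in A.5.

**Claim.** *Let $E$ and $F$ be disjoint, with only $i$-edges between them. Suppose that $\max_F u_i<\min_E u_i$, and that $u$ confines each component of $F$ to a single profile with a neighbor in $E$. Then $u$ confines $E\cup F$ to $E$.*

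Take a candidate with support $B$ for a nearby table. If $B\subseteq F$, the candidate is one of the designated profiles, and the deviation into $E$ refutes it. Suppose that $B$ meets both sets. Each slice $\{b\}\times B_{-i}$ of $B$ is connected without $i$-edges, so it lies wholly in $E$ or wholly in $F$. Player $i$ then has two supported strategies with different payoffs, which is impossible. This proves the claim.

I prove (a) and (b) together by induction on $|D|$.

(a) Let $i$ be the player in question. Each component of $D\setminus E$ has a profile with a neighbor in $E$. By (b) for smaller patterns, some table confines the component to that profile. Subtract a large constant from $u_i$ on $D\setminus E$. All deviations out of $E$ now hurt, and the claim applies.

(b) If $D\subseteq B$, there is nothing to prove. Otherwise choose $i$ such that $x_i\notin B_i$ for some $x\in D$. Let $E$ be the component of $\{x\in D:x_i\in B_i\}$ that contains $D\cap B$. Only $i$-edges leave $E$, so it is absorbing in $D$ by (a). By induction, $D\cap B=E\cap B$ is absorbing in $E$.

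(c) The pattern $F=D\setminus Y_j$ is connected, and $F\cap D_j=K_j$ is a clique of $F$. Given a table on $D_j$, extend its restriction to $K_j$ over $F$ by (b). Every edge leaving $D_j$ starts in $K_j$ and lies in $F$, so these deviations hurt. By Lemma 4(a), any candidate is supported in $D_j$ or in $F$. In the second case, for all nearby tables, it is supported in $K_j\subseteq D_j$.

### A.4 Proof of Lemma 7

Choose $\gamma>0$ such that every deviation in conditions 1 and 2 loses at least $\gamma$. Set $u_i(v')=u_i(v)-\gamma/2$, and set $u_i=M$ on the rest of $S$. Then (a) holds for large $M$.

For (b), consider a table whose entries are within $\gamma/10$ of these, and a candidate $s$ with support $B$ as stated. Below, $u$ denotes the unperturbed table, and implied constants do not depend on $M$, $s$, or the perturbation. Let $p$ be the probability that the players other than $i$ do not play $v_{-i}$.

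Since $B\not\subseteq S$, there is $b\in B_i\setminus\{a\}$. For any such $b$, the slice $\{b\}\times B_{-i}$ lies in $Z$, so $b$ earns $O(1)$. The testable strategy $a$ earns $pM+O(1)$. Hence $p=O(1/M)$, and in particular $v_{-i}\in B_{-i}$ for large $M$.

If $b\ne v_i$, condition 1 applies to $(b,v_{-i})$. Then $b$ earns at most $u_i(v)-9\gamma/10+O(p)$, while $a$ earns at least $u_i(v)-6\gamma/10$. For large $M$ this is impossible. Therefore $v_i\in B_i\subseteq\{v_i,a\}$.

Suppose next that $c\in B_j\setminus\{v_j\}$ for some $j\ne i$. The profile $x=(c,v_{-j})$ lies in $B\cap Z$, and $x'\in S$. By conditions 1 and 2, strategy $c$ earns at least $4\gamma/5$ less than $v_j$ against both $v_{-j}$ and $v'_{-j}$. These two have total probability at least $1-p$ under $s_{-j}$, and $u_j$ does not depend on $M$. For large $M$, then, $c$ is strictly worse than $v_j$, a contradiction.

Thus $v\in B\subseteq\{v,v'\}$. Player $i$ strictly prefers $v$ to $v'$, so $s=v$.

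### A.5 Proof of Lemma 8

Use induction on $|Z|$. Let $S_i$ be the layer of player $i$ in $Z$ that contains $w$, and put $W=\bigcap_i N[S_i]$.

**Case 1: $v\in W$.** By Lemma 5(a), every induced path with both ends in $W$ lies in $W$. In particular, $z\in W$. If $x\in W$ and $x_i\ne w_i$, then $x$ followed by a shortest path in $S_i$ from $(w_i,x_{-i})$ to $w$ is an induced path. Hence $(w_i,x_{-i})\in W$. By repeating this step, $W$ contains the span of $\{x,w\}$ for every $x\in W$.

The span $Q$ of $\{v,z,w\}$ is the union of the spans of $\{v,w\}$ and $\{z,w\}$, so it is a clique. By Lemma 6(b), it suffices to construct the table on $Q$. Let $j$ be the player who deviates from $v$ to $z$.

Suppose first that $z_j=w_j$. At $x\in Q$, pay player $j$ one unit if $x_j=w_j$. Pay each $k\ne j$ one unit if $(x_j,x_k)$ is $(v_j,v_k)$ or $(w_j,w_k)$. All other payoffs are zero. Iterated strict dominance leaves only $w$, also in nearby tables, and the deviations from $v$ behave as required.

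Suppose instead that $z_j\ne w_j$. Then $w\ne z$, so $v$ and $w$ are not neighbors. The box $Q$ is the disjoint union of the span $Z_0$ of $\{v,w\}$ and $S=\{z_j\}\times Q_{-j}$. On $Z_0$, pay everyone one unit at $v$ and at $w$, and zero elsewhere. On $S$, pay each $k\ne j$ one unit for playing $w_k$, and zero otherwise. Apply Lemma 7 at the profile $w$, with player $j$ and strategy $z_j$.

For nearby tables, a candidate supported in $S$ would be $w'=(z_j,w_{-j})$, which the deviation to $w$ refutes. Every other candidate equals $w$ by Lemma 7(b). Deviations from $v$ within $Z_0$ hurt. The only other deviation leads to $z\in S\setminus\{w'\}$, and it helps by Lemma 7(a).

**Case 2: $v\notin N[S_i]$ for some $i$.** Put $S=S_i$, so that $v,z\notin S$. Let $x$ be the last profile on the path before it first enters $S$. Let $Z_0$ be the component of $Z\setminus S$ that contains the subpath $v,z,\dots,x$.

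The pattern $Z_0$ is saturated. Indeed, the span $B$ of a hole in $Z_0$ is a clique of $Z$. If $B$ met $S$, the whole slice $\{w_i\}\times B_{-i}$ would lie in $S$, although it contains a profile of the hole. So $B$ avoids $S$ and, being connected, lies in $Z_0$.

Apply the induction hypothesis to this subpath in $Z_0$. Confine $S$ to $\{w\}$ by Lemma 6(b), and add a large constant to $u_i$ on $S$. By the claim in A.3, the table confines $Z_0\cup S$ to $S$, and hence to $\{w\}$. Extend it to $Z$ by Lemma 6(a). All neighbors of $v$ lie in $Z_0$, so the deviations from $v$ behave as required.

### A.6 Proof of Theorem 9

*Sufficiency.* Use induction on $|D|$. If $D$ is a box, apply Nash's theorem. Otherwise split $D$ along a line of some player $i$. By Lemma 4, the pieces inherit both conditions.

I first show that $|K_j\cap K_k|\le1$ for $j\ne k$. Let $v,w\in K_j$ be distinct, and take a shortest path between them with nonempty interior in $Y_j$. Common neighbors of $v$ and $w$ lie on the line, so this path and the edge $vw$ form a hole. Its span lies in $D_j$ and contains a square through $v$ and $w$ that meets $Y_j$. If also $v,w\in K_k$, there is a second such square that meets $Y_k$. By Lemma 4(a), no clique contains both, contrary to the hypothesis.

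Suppose that $D$ has no candidate. Each piece $D_j$ has a candidate $s^j$ by induction. By Lemma 4(c) it is supported in $K_j$, and hence on the maximizers of $u_i$ in $K_j$.

Let $T$ be the set of maximizers of $u_i$ in $L$. A mixture over $T$ cannot be refuted in a clique contained in $L$, so it is refuted within a piece. Applying this to the uniform mixture gives $T\subseteq K_j$ for some $j$. Then $s^j$ is supported in $T$, so it is refuted within a piece $D_k$, where $k\ne j$. Its support lies in $K_j\cap K_k$. Thus $s^j$ is a pure profile $v$, and $T\cap K_k=\{v\}$. This forces $s^k=v$, although $v$ is refuted within $D_k$.

*Necessity.* By Theorem 1(b), assume that $D$ is saturated. Suppose that two squares share an edge and that their span $B$ is not contained in $D$. After relabeling and omitting players with one strategy, $B=\{0,1\}^3$ and the squares form
$$E=\{x\in B:(x_2,x_3)\ne(1,1)\}.$$
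If just one profile of $B$ were missing from $D$, the six profiles other than it and its opposite would form a hole spanning $B$. Hence $D\cap B=E$, which is absorbing by Lemma 6(b). On $E$, put
$$u_1=x_1(x_3-x_2),\qquad u_2=x_2(3x_1-1),\qquad u_3=x_3(2-3x_1).$$

Consider a candidate of $E$. If player 2 plays 1 with positive probability, then player 3 plays 0. Player 1 must then play 0, and player 2 gains by playing 0. Similarly, if player 3 plays 1 with positive probability, player 1 must play 1, and player 3 gains by playing 0. So players 2 and 3 both play 0. Their deviations are testable, and require $s_1(1)\le1/3$ and $s_1(1)\ge2/3$. Hence there is no candidate.

### A.7 Proof of Theorem 11

*Sufficiency.* For each cut vertex $v$ of $X$, find a best reply to $(v,\dots,v)$ among $v$ and its neighbors. Let $v$ choose a block containing both itself and this reply. In the tree of blocks and cut vertices, direct each edge toward the block if the cut vertex chose it, and toward the cut vertex otherwise. This finite tree has a sink, which must be a block chosen by all its cut vertices.

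The game on that block is complete and has a symmetric equilibrium [Nash, 1951]. If the equilibrium is a pure strategy $v$, property 2 shows that only $v$ and its neighbors are testable. The block contains a best of these, so $v$ is a candidate. If its support contains two strategies, every testable strategy equals or neighbors each of them, by property 2. Such a strategy lies in the block, so again the equilibrium is a candidate.

*Necessity.* The support of a symmetric candidate is complete and so lies in one component $X$. Only payoffs against opponents who all play in $X$ then matter, so the components can be treated separately.

Let $R\subseteq X$ be a nonempty set of strategies whose payoffs are nonnegative. List the other vertices of $X$ so that each has a neighbor in $R$ or earlier in the list. Give them the constant payoffs $-1,-2,\dots$. For nearby tables, a candidate using a listed strategy must be pure, by indifference, and the neighbor just mentioned refutes it. So all candidates in $X$ are supported in $R$. This argument uses only payoffs within complete sets.

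If property 2 fails for $b$ and $v$, take $R=\{v\}$ with payoff zero, and set $u(b;v,\dots,v)=1$. That entry lies in no complete set, and it refutes $v$.

If property 1 fails, some cycle in $X$ has an incomplete vertex set. For otherwise any two vertices of a block would be adjacent, and a block with three or more vertices would be the vertex set of a cycle. Let $R$ be a shortest incomplete cycle, labeled by the integers modulo $k$. Pay $b\in R$ twice the fraction of opponents who play $b-1$, plus the fraction who play $b$. Against a common mixture $\sigma$, it earns $2\sigma_{b-1}+\sigma_b$.

Let $\sigma$ be a candidate for a table within a small $\eta<1/(4k)$ of this one. Its support $T$ is complete, so $T\subsetneq R$. Choose $b\in T$ with $b-1\notin T$.

The strategy $b+1$ is testable. This is clear if $b+1\in T$ or $T=\{b\}$. Otherwise, follow $R$ from $b$ to the next element of $T$, visit the rest of $T$, and return to $b$. This cycle contains $T\cup\{b+1\}$ and omits $b-1$, so its vertex set is complete by minimality.

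The most probable strategy in $T$ earns at least $1/k-\eta$, while $b$ earns at most $\sigma_b+\eta$. By indifference, $\sigma_b\ge1/k-2\eta>2\eta$. Then $b+1$ earns at least $2\sigma_b-\eta>\sigma_b+\eta$, and refutes $\sigma$.

### A.8 Proof of Proposition 12

(a) Treat each component separately, and accept a box. For any other connected pattern, test the at most $m|D|$ lines that meet it. If none splits it, reject, by Lemma 5. Otherwise recurse on the pieces along one splitting line, by Lemma 4(b).

The recursion has depth at most $|D|$. A pattern that is not a box contains two profiles that are not neighbors, and such a pair passes to at most one piece. So there are at most $|D|^2$ non-box patterns at each depth, and the time is polynomial. The proof of Theorem 1(a) follows a single branch of this recursion and only compares payoffs.

(b) Once the supports are guessed, the conditions for a candidate are linear equations and inequalities. Hence the problem is in NP.

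Gilboa and Zemel [1989] proved that it is NP-complete to decide, given a two-player game and a number $t$, whether some Nash equilibrium pays both players at least $t$. Shift the payoffs so that $t=0$. Add three new rows and three new columns, with Table 1 as the payoffs among them. Pay both players zero when an old strategy meets a new one. Only $(r_3,c_3)$ is missing, so $r_1$, $c_1$, and all old strategies are always testable.

An equilibrium of the old game with nonnegative payoffs is a candidate. Conversely, in any candidate some player uses an old strategy, since Table 1 has no candidate. The opponent must use one too, for otherwise that old strategy would earn zero while $r_1$ or $c_1$ would earn more.

Condition both mixtures on the old strategies. For each player, this multiplies the payoffs of all old strategies by the same positive factor, so the result is an equilibrium of the old game. Its payoffs are nonnegative, because $r_1$ and $c_1$ always earn at least zero.
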